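\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\DeclareMathOperator{\Clip}{Clip}
\newtheorem{thm}{Theorem}
\newtheorem{ass}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}

\begin{document}
\title{Private Estimation and Optimization from Random Groups of Heavy-tailed Data: The Limits of Privacy Amplification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study differentially private methods that form secret random groups of samples and publish one message per group. The iterative updating method of Zhao et al.\ \cite{zhao} has this form, and so does DP-SGD. With $k$ groups, the mean estimator in \cite{zhao} is analyzed only for $\epsilon=\tilde O(1/\sqrt k)$. We prove that no choice of messages removes this restriction. The messages may be arbitrary and adaptive, and only the transcript as a whole has to be private. With $n$ samples in $\mathbb{R}^d$ and bounded $p$-th moments in every direction, the minimax error of mean estimation is $\tilde\Theta(\min\{1,\sqrt{d/n}+(d/n\epsilon_*)^{1-1/p}\})$. Here $\epsilon_*=\min\{\epsilon,1/\sqrt k\}$ for one random partition, however often it is reused, and $\epsilon_*=\min\{\epsilon,\sqrt{T/k}\}$ for $T$ passes of independently drawn groups. These rates hold for up to about $d^2$ groups in total, and the lower bounds extend to smooth convex optimization. For a fresh partition in every pass we prove a weaker lower bound, which already rules out the number of steps prescribed in \cite{zhao} for some parameters.
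\end{abstract}

\section{Introduction}

Differential privacy (DP) \cite{dmns} is often obtained by combining noise with secret randomness in the use of the data. Each message is computed from a random group of samples, and an observer who does not know the groups learns less about any one sample. This effect is called privacy amplification. It underlies DP-SGD \cite{abadi}. It is also attractive for heavy-tailed data, since estimators of median-of-means type already work with groups \cite{lm}.

Zhao et al.\ \cite{zhao} use this idea for stochastic optimization. They first analyze simple clipping, and find that its subexponential tail adds a term to their risk bound that dominates when $\epsilon>1/\sqrt d$. To remove this term, their iterative updating method divides the samples at random into $k$ groups, adds noise to each group mean, and aggregates the results robustly. Their union bound needs $k\gtrsim d$. Amplification makes the $k$ noisy means about as accurate as a single one, but their Theorem 5 requires $\epsilon\lesssim\sqrt{\ln(1/\delta)/k}$. Up to logarithms, this is the range in which simple clipping had no extra cost. It is therefore natural to ask whether a better amplification theorem, or a better message than a noisy mean, extends the estimator to all $\epsilon\le1$.

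In this paper, we show that neither does. We allow every message to be an arbitrary randomized function of its group and of earlier messages, and we consider three ways of drawing groups of size $n/k$. To state the results, define
\begin{equation}\label{eq:phi}
\Phi(x)=\min\left\{1,\ \sqrt{\frac dn}+\left(\frac{d}{nx}\right)^{1-\frac1p}\right\}.
\end{equation}
For unrestricted algorithms, the optimal error of mean estimation is $\Phi(\epsilon)$ up to logarithms \cite{ksu,narayanan}. Grouping replaces $\epsilon$ by a smaller budget $\epsilon_*$.

\emph{1) One partition.} The samples are divided once, as in the mean estimator of \cite{zhao}. Then $\epsilon_*$ is $\min\{\epsilon,1/\sqrt k\}$ up to logarithms, whatever the number of passes. In particular, with $k\asymp d$ and $\epsilon=1$, any nontrivial accuracy needs about $d^{3/2}$ samples instead of $d$. At confidence $1-e^{-d}$, no such estimator improves on simple clipping by more than logarithmic factors.

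\emph{2) Resampled groups.} There are $kT$ independent uniformly random groups, which amounts to $T$ passes. Then $\epsilon_*$ is $\min\{\epsilon,\sqrt{T/k}\}$ up to logarithms, so the subsampled Gaussian mechanism is nearly optimal among all mechanisms. This is our main technical result. The difficulty is that the groups overlap and the messages have no privacy guarantee of their own. The key step shows that a private transcript cannot reveal which of its messages used a given sample.

\emph{3) Reshuffled groups.} A new partition is drawn in each pass, as in the optimizer of \cite{zhao}. Here our lower bound is not matched by an upper bound. It still shows that, for some parameters, the step count in Theorem 7 of \cite{zhao} is too small by a polynomial factor for every method with a private transcript.

\begin{table}[t]
\small
\begin{center}
\begin{tabular}{c|c|c|c}
\hline
Groups & $\epsilon_*$ in the lower bound $\Phi(\epsilon_*)$ & Tight for mean estimation & Source\\
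\hline
No restriction & $\epsilon$ & yes & \cite{ksu,narayanan}\\
\textbf{One partition} & $\epsilon\wedge k^{-1/2}$ & yes & Theorem \ref{thm:one}\\
\textbf{Resampled} & $\epsilon\wedge (T/k)^{1/2}$ & yes & Theorem \ref{thm:res}\\
\textbf{Reshuffled} & $\epsilon\wedge\max\{(dT^2/k^2)^{1/3},\,T^2/d\}$ & not known & Theorem \ref{thm:shuf}\\
\hline
\end{tabular}
\caption{Limits of methods that use groups of size $n/k$, up to logarithmic factors. The second row assumes $k\lesssim d^2$, and the third assumes $kT\lesssim d^2$.}\label{tab}
\end{center}
\end{table}

Table \ref{tab} collects these bounds. All three lower bounds also hold for convex optimization under the assumptions of \cite{zhao}. We prove matching upper bounds for mean estimation only.

\section{Related Work}

\textbf{DP with heavy tails.} Under moment bounds in every direction, \cite{ksu} gives private mean estimators and \cite{narayanan} gives a matching lower bound under approximate DP. We borrow from \cite{narayanan} the device of diluting a light-tailed hard instance with zeros. Optimization is studied under coordinate-wise moments in \cite{klz}, and under moments of the gradient norm in \cite{alt,lowy}. The lower bounds in these works apply to all private algorithms, so they do not depend on $k$.

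\textbf{Limits of amplification.} For Gaussian noise added to batch sums, \cite{chua} gives lower bounds on the privacy loss under shuffling, and \cite{ertan} shows that one pass over $k$ batches needs a noise multiplier of order at least $1/\sqrt{\ln k}$. These results concern one mechanism. Our proof for one partition adapts their test, which takes a maximum over batches, to arbitrary mechanisms. In the shuffle model, \cite{asi} proves lower bounds for general messages that each depend on a single sample.

\textbf{Private oracles.} The closest result for general minibatch mechanisms is \cite{mn}. If every message is $\rho$-CDP and uses at most $m$ gradients, then excess risk $\alpha$ for nonsmooth Lipschitz losses in dimension $d\gtrsim1/\alpha^2$ needs $\Omega(\min\{d/(m\alpha^2\rho),d/\ln(1/\alpha)\})$ gradients. Their bound for smooth losses does not depend on $m$. Corollary \ref{cor:lip} gives $\tilde\Omega(d/(m\alpha^2))$ for smooth losses, without the second term in the minimum and without a privacy assumption on single messages. In exchange, it requires uniformly random batches and a private transcript.

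\textbf{Techniques.} We bound the Fisher information and apply the van Trees inequality \cite{gl}, as is done under communication constraints in \cite{bho}. Comparing the score of a sample with that of a fresh copy is the fingerprinting method \cite{dssuv}. Arbitrary functions of random subsamples are analyzed by leaving one sample out in \cite{blanc}, for messages with few values. Removing random points and putting them back one at a time is the sprinkling method from random graph theory.

\section{Preliminaries}

Throughout, $n=km$, $5\le d\le n^2$, $1\le T\le n^2$, $0<\epsilon\le1$, $0<\delta\le n^{-4}$ and $p\ge2$. The letters $c$ and $C$ denote small and large absolute constants, and $\lesssim$ hides an absolute constant.

\begin{defi}
(DP \cite{dmns}) An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\PP(\mathcal A(D)\in S)\le e^\epsilon\PP(\mathcal A(D')\in S)+\delta$ for every event $S$, whenever $D'$ is obtained from $D$ by replacing one sample.
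\end{defi}

\begin{defi}\label{def:protocol}
(Grouped protocol) Random groups $B_1,B_2,\ldots\subseteq[n]$ of size $m$ are drawn independently of the data and kept secret. At step $t$, a message $Y_t$ is drawn from a distribution that depends only on $t$, on the multiset of samples in $B_t$, and on $Y_0,\ldots,Y_{t-1}$. Here $Y_0$ is public randomness. The output is a function of the transcript $\Pi=(Y_0,Y_1,\ldots)$. The protocol is \emph{private} if $\Pi$ is $(\epsilon,\delta)$-DP. The groups are drawn in one of three ways:

(1) (One partition) The $k$ blocks of one uniformly random partition take turns, for any finite number of passes;

(2) (Resampled) There are $kT$ independent uniformly random groups;

(3) (Reshuffled) There are $T$ passes, each over the $k$ blocks of a new uniformly random partition.
\end{defi}

The mean estimator of \cite{zhao} is of type (1). Its privacy theorem covers every symmetric function of the noisy group means. Since these means are exchangeable, that is the same as privacy of $\Pi$. The optimizer of \cite{zhao} calls this estimator at each step and uses composition, so it is of type (3). Definition \ref{def:protocol} excludes messages that depend on the indices of samples, and hidden state passed between groups as in \cite{fkt}.

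For mean estimation, the samples are i.i.d.\ with mean $\mu$ and satisfy
\begin{equation}\label{eq:moment}
\E|\ip{\bu}{\X}|^p\le M^p\quad\text{for every unit vector }\bu.
\end{equation}
For optimization, $F(\bw)=\E[l(\bw,\X)]$ has minimizer $\bw^*$ in $\mathcal W$. We use the following special case of Assumption 1 in \cite{zhao}.

\begin{ass}\label{ass}
The loss $l$ is convex in $\bw$, and (a) $\mathcal W$ is a ball of diameter $L$ centered at zero; (b) $F$ is $(M/L)$-smooth; (c) $\nabla l(\bw,\X)$ satisfies \eqref{eq:moment} for every $\bw\in\mathcal W$.
\end{ass}

Our lower bounds for the two problems take the form
\begin{equation}\label{eq:lb}
\sup\PP\left(\norm{\hat\mu-\mu}\ge\frac{cM}{\sqrt p}\Phi(\epsilon_*)\right)\ge\frac1{100},
\qquad
\sup\left(\E[F(\hat\bw)]-F(\bw^*)\right)\ge\frac{cLM}{\sqrt p}\Phi(\epsilon_*).
\end{equation}
The suprema are over instances satisfying \eqref{eq:moment} and Assumption \ref{ass}, respectively. The protocol may depend on the loss. The upper bounds use the following known facts.

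\begin{lem}\label{lem:basics}
Let $\epsilon_0,\delta_0,\delta'\in(0,1)$.

(1) (Gaussian mechanism \cite{dr}) Adding $\mathcal N(0,\sigma^2\mathbf I)$ to a statistic of $\ell_2$ sensitivity $\Delta$ is $(\epsilon_0,\delta_0)$-DP if $\sigma=2\Delta\sqrt{\ln(2/\delta_0)}/\epsilon_0$.

(2) (Subsampling \cite{bbg}) An $(\epsilon_0,\delta_0)$-DP algorithm run on a uniformly random subset of $n/k$ samples is $(2\epsilon_0/k,\delta_0)$-DP.

(3) (Composition \cite{dr}) The composition of $N$ algorithms, each $(\epsilon_0,\delta_0)$-DP, is $(\sqrt{2N\ln(1/\delta')}\,\epsilon_0+2N\epsilon_0^2,\ N\delta_0+\delta')$-DP.

(4) (Shuffling \cite{fmt}) Put $k$ samples in uniformly random order, and apply an $(\epsilon_0,\delta_0)$-DP randomizer to each. The randomizer may depend on the position. The list of outputs is $(C\epsilon_0\sqrt{\ln(4/\delta')/k},\ Ck\delta_0+\delta')$-DP.
\end{lem}

We now describe the hard instances. For $\theta\in[-1/2,1/2]^d$, let $P_\theta$ be the product distribution on $\{-1,1\}^d$ with mean $\theta$. Let
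\begin{equation}\label{eq:hard}
\X_i=\tau b_i\U_i,\qquad \U_i\sim P_\theta,\qquad b_i\sim\mathrm{Bernoulli}(q),\qquad \tau=\frac{Mq^{-1/p}}{3\sqrt p},
\end{equation}
with all variables independent. Sample $i$ is \emph{active} if $b_i=1$. The score $\xi_i$ of $\U_i$ has coordinates $(U_{ij}-\theta_j)/(1-\theta_j^2)$. They are independent and centered, are bounded by $2$, and have variance at most $4/3$. The trace of the Fisher information of the transcript is
\begin{equation}\label{eq:J}
J=\E\norm{\E\Big[\sum_{i=1}^n b_i\xi_i\,\Big|\,\Pi\Big]}^2.
\end{equation}

\begin{lem}\label{lem:vt}
Let $q,\gamma\in(0,1]$, and suppose that $J\le d^2/\gamma^2$ for all $\theta$. Then \eqref{eq:lb} holds with $\gamma q^{1-1/p}$ in place of $\Phi(\epsilon_*)$.
\end{lem}

It remains to bound $J$. We condition on the set of active samples, and on the event that no group contains too many of them. This leads to the following object.

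\begin{defi}\label{def:reduced}
(Reduced protocol) Let $r\le n$ and $h\ge1$. The data are $\U_1,\ldots,\U_r$, i.i.d.\ from $P_\theta$. The groups are random subsets of $[r]$ of size at most $h$, independent of the data. The messages are drawn as in Definition \ref{def:protocol}, and $\Pi$ is $(1,5n^{-4})$-DP. We write $J_r=\E\|\E[\sum_{i\le r}\xi_i\mid\Pi]\|^2$, and $\U_{-i}$ for the data without $\U_i$.
\end{defi}

\section{One Random Partition}

\subsection{Mean Estimation and Optimization}

Disjoint groups remain independent given the transcript and the partition, so their contributions to $J_r$ add up. If one contribution is large, then the transcript determines a direction that is strongly correlated with the samples of that group. An observer who does not know the partition can try the directions of all groups, at only a logarithmic cost. This gives the following bound.

\begin{lem}\label{lem:one}
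If the groups of a reduced protocol are the $k$ blocks of a partition of $[r]$, taking turns for any number of passes, then $J_r\lesssim rh\ln n$.
\end{lem}

With $h\approx r/k$, this stays below $d^2$ until $r\approx d\sqrt{k/\ln n}$. Lemma \ref{lem:vt} then yields our first theorem.

\begin{thm}\label{thm:one}
Suppose that $k\ln^3n\le cd^2$. Every private protocol with one partition satisfies \eqref{eq:lb} with
\[
\epsilon_*=\epsilon\wedge\sqrt{\frac{\ln n}{k}}.
\]
Conversely, there is a private protocol with one partition and one pass such that, under \eqref{eq:moment},
\[
\E\norm{\hat\mu-\mu}\lesssim M\,\Phi\left(\frac{\epsilon\wedge k^{-1/2}}{\ln(1/\delta)}\right).
\]
\end{thm}

\subsection{Consequences for Iterative Updating}

Fix $p$, and take $M=1$, $\delta=n^{-4}$ and failure probability $\beta=e^{-d}$. The estimator of \cite{zhao} then uses $k=800d$ groups.

First, the restriction on $\epsilon$ in Theorem 5 of \cite{zhao} is necessary. Without it, that theorem would give error $\tilde O(\sqrt{d/n}+\sqrt d(\sqrt d/n)^{1-1/p})$ at $\epsilon=1$. For $p>2$ and $n\asymp d^{3/2}/\sqrt{\ln d}$ this tends to zero, whereas Theorem \ref{thm:one} gives a constant lower bound.

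Second, grouping gains nothing over simple clipping at this confidence level. Replace the clipping bias in Theorem 2 of \cite{zhao} by the sharper bound \eqref{eq:bias} below. With probability $1-e^{-d}$, simple clipping at radius $R$ then has error
\[
O\left(\sqrt{\frac dn}+\frac{Rd}{n}+\frac{R\sqrt{d\ln(1/\delta)}}{n\epsilon}+\Big(\frac{\sqrt d}{R}\Big)^{p-1}\right).
\]
After optimizing $R$ and projecting onto the unit ball, this is $\tilde O(\Phi(\epsilon\wedge d^{-1/2}))$, which matches the lower bound of Theorem \ref{thm:one}. Thus the error that robust aggregation removes from the tail returns as privacy noise.

\section{Resampled Groups}

\subsection{Intuition}

When groups overlap, the samples become dependent given the transcript. The information is no longer a sum over messages, since a later message can act as the key to an earlier one.

We restore additivity by showing the observer every sample except $\U_1$. A message then moves the observer's estimate of $\xi_1$ in proportion to the posterior probability $\omega_t$ that it used this sample. The mean of $\omega_t$ is at most $h/r$, but the information depends on its second moment. If messages identified their groups, the second moment would also be about $h/r$. We need it to be about $(h/r)^2$.

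This does not follow directly from DP, which protects the value of a sample and not the times at which it is used. We combine DP with symmetry. Suppose that a message appears to use an unknown typical sample with probability much larger than $h/r$. By privacy, the other samples also look typical given the transcript, so the message should appear to use each of them with a similar probability. However, its group has room for only $h$ samples.

\subsection{The Information Bound}

We give the theorem first, followed by the two lemmas behind it.

\begin{thm}\label{thm:res}
Suppose that $kT\ln^3n\le cd^2$. Every private protocol with resampled groups satisfies \eqref{eq:lb} with
\[
\epsilon_*=\epsilon\wedge\sqrt{\frac{T\ln n}{k}}.
\]
Conversely, there is a private protocol with resampled groups such that, under \eqref{eq:moment},
\[
\E\norm{\hat\mu-\mu}\lesssim M\,\Phi\left(\frac{\epsilon\wedge\sqrt{T/k}}{\ln(1/\delta)}\right).
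\]
\end{thm}

Both lemmas concern a reduced protocol whose groups $B_1,\ldots,B_N$ are i.i.d., with a law that is invariant under permutations of $[r]$.

\begin{lem}\label{lem:member}
Let $\omega_t=\PP(1\in B_t\mid \U_{-1},Y_0,\ldots,Y_t)$. Then $\E[\omega_t^2]\lesssim h^2/r^2$ for every $t$.
\end{lem}

\begin{lem}\label{lem:res}
$J_r\lesssim Nh^2\ln n$.
\end{lem}

The sum of $h\le d$ samples, with Gaussian noise of the order of its sensitivity, has information of order $h^2$. Lemma \ref{lem:res} says that no message in a private transcript does better, on average, by more than a logarithmic factor.

\subsection{Application in DP Optimization}

By Theorem \ref{thm:res}, a budget $\epsilon$ can be used in full only after about $k\epsilon^2$ passes. Lemma \ref{lem:res} also gives a lower bound for bounded gradients.

\begin{cor}\label{cor:lip}
Consider private protocols with $N$ independent uniformly random groups of size $m$. For convex, $1$-Lipschitz and $1$-smooth losses on a ball of diameter $1$, the worst-case excess risk is at least
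\[
c\min\left\{1,\ \frac1m\sqrt{\frac{d}{N\ln n}}\right\}.
\]
Hence excess risk $\alpha<c$ needs $Nm\gtrsim d/(m\alpha^2\ln n)$ sample accesses.
\end{cor}

\section{Reshuffled Groups}

The groups of one pass are now dependent, because every sample appears exactly once, so the proof of Lemma \ref{lem:res} does not apply. We use instead that each sample shares a group with at most $hT$ samples.

\begin{lem}\label{lem:shuf}
If the groups of a reduced protocol form $T$ partitions of $[r]$ into $k$ blocks, then $J_r\lesssim rh^2T^2\ln n$.
\end{lem}

\begin{thm}\label{thm:shuf}
Every private protocol with reshuffled groups satisfies \eqref{eq:lb} with
\[
\epsilon_*=\epsilon\wedge\max\left\{\left(\frac{dT^2\ln n}{k^2}\right)^{\frac13},\ \frac{T^2\ln^3n}{d}\right\}.
\]
\end{thm}

For example, let $L=M=\epsilon=1$, $p=4$, $n\asymp d^{6/5}$, $\delta=n^{-4}$ and $k\ge d$. Theorem 7 of \cite{zhao} prescribes $T\asymp d^{1/20}$ steps and states a risk of $\tilde O(d^{-1/40})$. Theorem \ref{thm:shuf} gives $\epsilon_*=\tilde O(d^{-3/10})$, so $\Phi(\epsilon_*)=1$ for large $d$. Every protocol with this many steps and a private transcript therefore has constant risk. The explanation is that the per-step budget in \cite{zhao} violates the restriction of their Theorem 5 at these parameters. Increasing $T$ restores the restriction, and Theorem \ref{thm:shuf} shows that some polynomial increase is unavoidable.

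For analyses based on the bias and variance of one step, we recover the dependence on $T$ in Theorem \ref{thm:res}.

\begin{cor}\label{cor:bv}
Suppose that $kT\ln^3n\le cd^2$, and let $g$ be the output of a private protocol with one partition. For some distribution satisfying \eqref{eq:moment}, the quantities $B=\norm{\E g-\mu}$ and $G^2=\E\norm{g-\mu}^2$ satisfy
\[
B+\frac{G}{\sqrt T}\gtrsim\frac{M}{\sqrt p}\min\left\{1,\ \left(\frac dn\sqrt{\frac{k}{T\ln n}}\right)^{1-\frac1p}\right\}.
\]
\end{cor}

For the linear loss $\ip{\bw}{\X}$, the risk bound in Lemma 3 of \cite{zhao} is at least $L(B+G/\sqrt T)$ for every learning rate. So that lemma cannot certify a better rate, whichever grouped estimator it is used with.

\section{Conclusion}

We have determined, up to logarithms, the best accuracy of private heavy-tailed mean estimation from one random partition and from resampled groups. In both cases noisy clipped means are optimal, and the range of $\epsilon$ in the mean estimator of \cite{zhao} cannot be extended. For reshuffled groups a polynomial gap remains. We expect the rate of Theorem \ref{thm:res} to hold there as well, but we have not proved it.

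\begin{thebibliography}{99}
\bibitem{zhao} P.~Zhao, J.~Wu, Z.~Liu, C.~Wang, R.~Fan, and Q.~Li, ``Differential private stochastic optimization with heavy-tailed data: Towards optimal rates,'' arXiv preprint, August 2024.
\bibitem{dmns} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith, ``Calibrating noise to sensitivity in private data analysis,'' in \emph{TCC}, 2006.
\bibitem{abadi} M.~Abadi et al., ``Deep learning with differential privacy,'' in \emph{CCS}, 2016.
\bibitem{lm} G.~Lugosi and S.~Mendelson, ``Sub-Gaussian estimators of the mean of a random vector,'' \emph{Annals of Statistics}, 2019.
\bibitem{ksu} G.~Kamath, V.~Singhal, and J.~Ullman, ``Private mean estimation of heavy-tailed distributions,'' in \emph{COLT}, 2020.
\bibitem{narayanan} S.~Narayanan, ``Better and simpler lower bounds for differentially private statistical estimation,'' arXiv:2310.06289.
\bibitem{klz} G.~Kamath, X.~Liu, and H.~Zhang, ``Improved rates for differentially private stochastic convex optimization with heavy-tailed data,'' in \emph{ICML}, 2022.
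\bibitem{alt} H.~Asi, D.~Liu, and K.~Tian, ``Private stochastic convex optimization with heavy tails: Near-optimality from simple reductions,'' arXiv:2406.02789.
\bibitem{lowy} A.~Lowy, ``Optimal rates for pure $\varepsilon$-differentially private stochastic convex optimization with heavy tails,'' arXiv:2604.06492.
\bibitem{chua} L.~Chua et al., ``How private are DP-SGD implementations?'' in \emph{ICML}, 2024.
\bibitem{ertan} M.~B. Ertan and M.~van Dijk, ``Fundamental limitations of favorable privacy-utility guarantees for DP-SGD,'' arXiv:2601.10237.
\bibitem{asi} H.~Asi, V.~Feldman, J.~Nelson, H.~L. Nguyen, K.~Talwar, and S.~Zhou, ``Private vector mean estimation in the shuffle model: Optimal rates require many messages,'' arXiv:2404.10201.
\bibitem{mn} M.~Menart and A.~Nikolov, ``On the gradient complexity of private optimization with private oracles,'' arXiv:2511.13999.
\bibitem{gl} R.~D. Gill and B.~Y. Levit, ``Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, 1995.
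\bibitem{bho} L.~P. Barnes, Y.~Han, and A.~\"Ozg\"ur, ``Lower bounds for learning distributions under communication constraints via Fisher information,'' \emph{JMLR}, 2020.
\bibitem{dssuv} C.~Dwork, A.~Smith, T.~Steinke, J.~Ullman, and S.~Vadhan, ``Robust traceability from trace amounts,'' in \emph{FOCS}, 2015.
\bibitem{blanc} G.~Blanc, ``Subsampling suffices for adaptive data analysis,'' in \emph{STOC}, 2023.
\bibitem{fkt} V.~Feldman, T.~Koren, and K.~Talwar, ``Private stochastic convex optimization: Optimal rates in linear time,'' in \emph{STOC}, 2020.
\bibitem{dr} C.~Dwork and A.~Roth, \emph{The Algorithmic Foundations of Differential Privacy}. Now Publishers, 2014.
\bibitem{bbg} B.~Balle, G.~Barthe, and M.~Gaboardi, ``Privacy amplification by subsampling: Tight analyses via couplings and divergences,'' in \emph{NeurIPS}, 2018.
\bibitem{fmt} V.~Feldman, A.~McMillan, and K.~Talwar, ``Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling,'' in \emph{FOCS}, 2021.
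\bibitem{agarwal} S.~Agarwal, G.~Kamath, M.~Majid, A.~Mouzakis, R.~Silver, and J.~Ullman, ``Private mean estimation with person-level differential privacy,'' arXiv:2405.20405.
\end{thebibliography}

\newpage
\appendices

\section{Proof of Lemma \ref{lem:vt}}\label{app:vt}

The samples in \eqref{eq:hard} take finitely many values. Given the past, a message therefore has finitely many possible distributions. Here and below, we use their densities with respect to their sum. The law of $\Pi$ is a finite mixture whose weights are polynomials in $\theta$, and its score is $\E[\sum_ib_i\xi_i\mid\Pi]$.

Let $a=\gamma/(2\sqrt d)$. Give the coordinates of $\theta$ independent priors with density $a^{-1}\cos^2(\pi x/2a)$ on $[-a,a]$. Each has Fisher information $\pi^2/a^2$. The multivariate van Trees inequality \cite{gl} gives, for every estimator $\hat\theta(\Pi)$,
\begin{equation}\label{eq:vt}
\E\|\hat\theta-\theta\|^2\ge\frac{d^2}{\sup_\theta J+\pi^2d/a^2}\ge\frac{\gamma^2}{1+4\pi^2}\ge\frac{\gamma^2}{41}.
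\end{equation}

\textbf{Mean estimation.} We have $\norm\theta\le1/2$. By symmetrization and Khintchine's inequality, for a unit vector $\bu$ the $L_p$ norm of $\ip{\bu}{\X}$ is at most $\tau q^{1/p}(1/2+2\sqrt p)\le M$. The mean is $\mu=\tau q\theta$. Let $\hat\theta$ be the projection of $\hat\mu/(\tau q)$ onto $[-a,a]^d$. Then $\|\hat\theta-\theta\|\le\gamma$, so \eqref{eq:vt} gives
\[
\PP(\|\hat\theta-\theta\|\ge\gamma/10)\ge\frac1{41}-\frac1{100}>\frac1{100}.
\]
On this event, $\norm{\hat\mu-\mu}\ge\tau q\gamma/10=\gamma Mq^{1-1/p}/(30\sqrt p)$.

\textbf{Optimization.} Let $l(\bw,\bx)=\frac\lambda2\norm\bw^2-\ip\bw\bx$ with $\lambda=\gamma\tau q/L\le M/L$. The $L_p$ norm of $\ip\bu{\nabla l}$ is at most $\tau q^{1/p}(1+2\sqrt p)\le M$, so Assumption \ref{ass} holds. The minimizer is $\bw^*=L\theta/\gamma\in\mathcal W$. Applying \eqref{eq:vt} to $\hat\theta=\gamma\hat\bw/L$ gives
\begin{equation}\label{eq:opt}
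\E[F(\hat\bw)-F(\bw^*)]=\frac\lambda2\E\norm{\hat\bw-\bw^*}^2\ge\frac{\lambda L^2}{82}=\frac{\gamma\tau qL}{82}.
\end{equation}
Each bound holds on average over the prior, and hence for some $\theta$.

\section{Proof of Lemma \ref{lem:one}}

Let $H=(B_1,\ldots,B_k)$ and $\V_j=\E[\sum_{i\in B_j}\xi_i\mid\Pi,H]$. Given $H$, the likelihood of $\Pi$ is a product of $k$ factors, and the $j$-th factor involves only the multiset of samples in $B_j$. Hence the blocks are independent given $(\Pi,H)$, and $\V_j$ is a function of $\Pi$, $j$ and $|B_j|$. For $j\ne j'$, conditional independence gives
\[
\E\ip{\V_j}{\V_{j'}}=\E\Big\langle\sum_{i\in B_j}\xi_i,\sum_{i\in B_{j'}}\xi_i\Big\rangle=0.
\]
By Jensen's inequality, $J_r\le\E\|\sum_j\V_j\|^2=\sum_j\E\norm{\V_j}^2$.

Let $\mathcal U$ list the unit directions of $\V_j$ for all possible values of $j$ and $|B_j|$. This list is determined by $\Pi$ and has at most $n^2$ entries. Let $A_i=\max_{\bu\in\mathcal U}|\ip\bu{\xi_i}|$. Taking the inner product of $\V_j$ with its own direction gives $\norm{\V_j}\le\E[\sum_{i\in B_j}A_i\mid\Pi,H]$. By the Cauchy--Schwarz inequality and Lemma \ref{lem:select},
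\[
J_r\le h\sum_{i=1}^r\E[A_i^2]\lesssim rh\ln n.
\]

\section{Proof of Lemma \ref{lem:member}}

If $r-1<8h$, the claim follows from $\omega_t\le1$. Otherwise let $s=\lfloor(r-1)/(8h)\rfloor$, so that $s\ge1$ and $s\gtrsim r/h$. Write $Y=(Y_0,\ldots,Y_t)$ and $\delta_1=5n^{-4}$.

\textbf{A formula for $\omega_t$.} Let $D$ be a list of at most $r$ points of $\{-1,1\}^d$. Define its weight $W(D)$ as the product of two numbers. The first is $\PP(B_t=I)$ for any $I\subseteq[r]$ with $|I|=|D|$. The second is the density of the observed $Y_t$, given the past, when the group consists of $D$. Thus $W(D)\ge0$ depends only on $Y$ and the multiset $D$, and it vanishes if $|D|>h$. Write $D+\bx$ for $D$ with $\bx$ appended. Summing over sublists, let
\begin{align*}
f(D)&=\sum_{D'\subseteq D}W(D'),&
\partial f(\bx,D)&=f(D+\bx)-f(D)=\sum_{D'\subseteq D}W(D'+\bx),\\
\chi(\bx,D)&=\frac{\partial f(\bx,D)}{f(D+\bx)}\in[0,1],&
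\phi(D)&=\sum_\bx P_\theta(\bx)\chi(\bx,D),
\end{align*}
with $0/0=0$. From now on, $D=\U_{-1}$. Since $B_t$ is independent of the data and of the earlier messages, Bayes' rule gives $\PP(1\in B_t\mid \U_1,D,Y)=\chi(\U_1,D)$. Therefore $\omega_t=\E[\chi(\U_1,D)\mid D,Y]$.

Apply the first inequality of Lemma \ref{lem:swap} to $\chi(\bx,D)\mathbf 1(\omega_t>e\phi(D))$. This gives $\E(\omega_t-e\phi(D))_+\le\delta_1$, and so
\begin{equation}\label{eq:omega}
\E[\omega_t^2]\le2e^2\E[\phi(D)^2]+2\delta_1.
\end{equation}

\textbf{Removing $s$ samples.} Let $S$ be an independent uniformly random subset of $\{2,\ldots,r\}$ of size $s$. Let $D^-$ be $D$ without the samples in $S$. A fixed set of at most $h$ indices meets $S$ with probability at most $hs/(r-1)\le1/8$. Taking expectations over $S$ only,
\[
\E_S[f(D)-f(D^-)]\le\frac{f(D)}8,\qquad
\E_S[\partial f(\bx,D)-\partial f(\bx,D^-)]\le\frac{\partial f(\bx,D)}8.
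\]
Let $\tilde\phi=\sum_\bx P_\theta(\bx)\,\partial f(\bx,D^-)/f(D+\bx)$. Since $f$ and $\partial f$ can only grow when points are added to the list, $\tilde\phi\le\phi(D)$ and $\tilde\phi\le\phi(D^-)$. Moreover, $\E_S[\phi(D)-\tilde\phi]\le\phi(D)/8$. Two applications of Markov's inequality show that, with probability at least $1/2$ over $S$,
\begin{equation}\label{eq:half}
f(D^-)\ge f(D)/2\qquad\text{and}\qquad\phi(D^-)\ge\phi(D)/2.
\end{equation}
The difference $f(D)-f(D^-)$ includes the weight of every sublist with exactly one index in $S$. Hence, under \eqref{eq:half},
\[
\sum_{i\in S}\partial f(\U_i,D^-)\le f(D)-f(D^-)\le f(D^-).
\]
With $\chi_i=\chi(\U_i,D^-)$, this implies $\sum_{i\in S}\chi_i\le1$. (If $f(D^-)=0$, then all $\chi_i$ vanish.) Therefore, for $y>0$,
\begin{equation}\label{eq:sprinkle}
\PP(\phi(D)>2y)\le2\,\PP\Big(\phi(D^-)>y,\ \sum_{i\in S}\chi_i\le1\Big).
\end{equation}

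\textbf{Putting them back.} Fix $S$. Reveal $Y$ and $D^-$, and then the samples in $S$ in increasing order of index. Let $\bar\chi_i$ be the conditional mean of $\chi_i$ just before $\U_i$ is revealed. It is a function of $(Y,\U_{-i})$. Apply the second inequality of Lemma \ref{lem:swap} to $\chi(\bx,D^-)\mathbf 1(\phi(D^-)>e\bar\chi_i)$. This gives $\E(\phi(D^-)-e\bar\chi_i)_+\le\delta_1$. By Markov's inequality, outside an event of probability $s\delta_1$,
\[
\sum_{i\in S}\bar\chi_i\ge\frac{s\phi(D^-)-1}{e}.
\]
Since $e^{-x}\le1-x/2$ on $[0,1]$, the conditional mean of $\exp(\bar\chi_i/2-\chi_i)$ is at most $1$. Thus $\E\exp(\sum_{i\in S}(\bar\chi_i/2-\chi_i))\le1$. Markov's inequality and \eqref{eq:sprinkle} now give
\[
\PP(\phi(D)>2y)\le2s\delta_1+2\exp\left(1-\frac{sy-1}{2e}\right).
\]
As $\phi(D)\le1$, integration yields $\E[\phi(D)^2]\lesssim s^{-2}+s\delta_1\lesssim h^2/r^2$. Together with \eqref{eq:omega}, this proves the lemma.

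\section{Proof of Lemma \ref{lem:res}}

Let $\mathcal F_t=\sigma(\U_{-1},Y_0,\ldots,Y_t)$, $\V_t=\E[\xi_1\mid\mathcal F_t]$ and $\Delta_t=\V_t-\V_{t-1}$. Then $\V_t$ is a martingale with $\V_0=0$. By symmetry among the samples and Jensen's inequality,
\begin{equation}\label{eq:mart}
J_r\le r^2\,\E\norm{\E[\xi_1\mid\Pi]}^2\le r^2\,\E\norm{\V_N}^2=r^2\sum_{t=1}^N\E\norm{\Delta_t}^2.
\end{equation}

Let $\psi$ be bounded and $\mathcal F_t$-measurable. The group $B_t$ is independent of the data and of the past, and $Y_t$ does not use $\U_1$ when $1\notin B_t$. Hence $\E[\psi\mathbf 1(1\notin B_t)\mid\mathcal F_{t-1},\U_1]$ is $\mathcal F_{t-1}$-measurable. It follows that $\E[(\xi_1-\V_{t-1})\psi\mathbf 1(1\notin B_t)]=0$. Since $\psi$ is arbitrary,
\begin{equation}\label{eq:inc}
\Delta_t=\E[(\xi_1-\V_{t-1})\mathbf 1(1\in B_t)\mid\mathcal F_t].
\end{equation}

Apply Lemma \ref{lem:select} with $i=1$ to the two unit directions of $\Delta_t$ and $\V_{t-1}$. Let $A$ and $\Lambda\lesssim\sqrt{\ln n}$ be as in that lemma, and let $A'=(A-\Lambda)_+$. Then $\norm{\V_{t-1}}\le\Lambda+\E[A'\mid\mathcal F_{t-1}]$. By \eqref{eq:inc},
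\[
\norm{\Delta_t}\le\E[A\mathbf 1(1\in B_t)\mid\mathcal F_t]+\omega_t\norm{\V_{t-1}}
\le2\Lambda\omega_t+\E[A'\mid\mathcal F_t]+\E[A'\mid\mathcal F_{t-1}].
\]
Lemmas \ref{lem:member} and \ref{lem:select} give $\E\norm{\Delta_t}^2\lesssim(h^2/r^2)\ln n+n^{-2}$. Substituting this into \eqref{eq:mart} and using $r\le n$ proves the lemma.

\section{Proof of Lemma \ref{lem:shuf}}

Let $H$ be the list of all groups, and let $\V_i=\E[\xi_i\mid\Pi,H,\U_{-i}]$. By Jensen's inequality, $J_r\le\E\|\sum_i\V_i\|^2$. Given $H$, the likelihood of $\Pi$ has one factor for each group. Only the $T$ factors whose groups contain $i$ affect $\V_i$.

\textbf{Bound of $\norm{\V_i}$.} Given $(\Pi,\U_{-i})$, the vector $\V_i$ is determined by the positions and members of these $T$ groups. There are at most $(k(n+1)^h)^T\le n^{3hT}$ possibilities. Apply Lemma \ref{lem:select} to the resulting directions. Since $\norm{\V_i}\le\E[A\mid\Pi,H,\U_{-i}]$, we get $\E\norm{\V_i}^2\lesssim hT\ln n$.

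\textbf{Cross terms.} Fix $H$, and suppose that $i$ and $j$ share no group. Then $\V_i$ does not depend on $\U_j$, so it is a function of $(\Pi,\U_{-j})$. Also, $\xi_j$ is a function of $\U_{-i}$. Hence
\[
\E[\ip{\V_i}{\V_j}\mid H]=\E[\ip{\V_i}{\xi_j}\mid H]=\E[\ip{\xi_i}{\xi_j}\mid H]=0.
\]
Each $i$ shares a group with at most $hT$ indices, including itself. For these pairs we use $2\ip{\V_i}{\V_j}\le\norm{\V_i}^2+\norm{\V_j}^2$. Therefore $J_r\le hT\sum_i\E\norm{\V_i}^2\lesssim rh^2T^2\ln n$.

\section{Proof of the Lower Bounds}

Let $\nu=qn$ be the expected number of active samples. We apply Lemma \ref{lem:vt} three times. The largest of the three resulting bounds is at least a constant multiple of $\Phi(\epsilon_*)$.

\textbf{The two known terms.} We include these for completeness. First, $J\le2nd$ always holds. Taking $q=1$ and $\gamma=1\wedge\sqrt{d/(2n)}$ gives the term $\sqrt{d/n}$.

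Next let $\V=\E[\sum_ib_i\xi_i\mid\Pi]$, so that $J=\sum_i\E\ip\V{b_i\xi_i}$. Each inner product is at most $4nd$ in absolute value. If $b_i\xi_i$ is replaced by an independent copy, then the positive and negative parts have the same mean, which is at most $q\sqrt J$. Applying Lemma \ref{lem:swap} to the two parts gives
\[
J\le n\left((e^\epsilon-e^{-\epsilon})q\sqrt J+8nd\delta\right)\le3\nu\epsilon\sqrt J+8.
\]
Hence $J\le9\nu^2\epsilon^2+16$, which is at most $d^2$ for $\nu=n\wedge d/(5\epsilon)$. Taking $\gamma=1$ gives the term $(d/n\epsilon)^{1-1/p}$.

\textbf{Passing to a reduced protocol.} Let $h=\lceil6\nu/k+18\ln n\rceil$. Let $E$ be the event that every group has at most $h$ active samples. The number in one group is binomial with mean $\nu/k$, so it exceeds $h$ with probability at most $2^{-h}\le n^{-12}$ by the Chernoff bound. At most $n^3$ groups are drawn, so $\PP(E^c)\le n^{-9}$. Call $b=(b_1,\ldots,b_n)$ typical if $\PP(E^c\mid b)\le n^{-4}$. This fails with probability at most $n^{-5}$.

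Adding $b$ and $\mathbf 1_E$ to the conditioning in \eqref{eq:J} can only increase $J$. These variables are independent of $\U_1,\ldots,\U_n$. So the cases in which $b$ is not typical or $E$ fails contribute at most $2nd\cdot2n^{-5}\le1$.

Now fix a typical $b$ with $r$ active samples. On every dataset, conditioning on $E$ changes the law of $\Pi$ by at most $n^{-4}$ in total variation. The conditioned transcript is therefore $(1,\delta+(1+e)n^{-4})$-DP, and hence $(1,5n^{-4})$-DP, in the active samples. The multiset in a group is determined by its active samples, because the group has size $m$. Restricting the groups to the active indices thus gives a reduced protocol. Partitions remain partitions. Resampled groups remain i.i.d.\ and permutation invariant, because $E$ imposes the same size condition on each of them separately.

\textbf{Theorems \ref{thm:one}, \ref{thm:res} and \ref{thm:shuf}.} Since $\E[r]=\nu$, Lemmas \ref{lem:one}, \ref{lem:res} and \ref{lem:shuf} give, respectively,
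\begin{align}
J&\le C\left(\frac{\nu^2\ln n}{k}+\nu\ln^2n\right)+1,\label{eq:J1}\\
J&\le C\left(\frac{T\nu^2\ln n}{k}+kT\ln^3n\right)+1,\nonumber\\
J&\le C\left(\frac{T^2\nu^3\ln n}{k^2}+T^2\nu\ln^3n\right)+1.\nonumber
\end{align}
Take $\nu=n\wedge c\nu_0$, where $\nu_0$ is, respectively,
\[
d\sqrt{\frac{k}{\ln n}},\qquad d\sqrt{\frac{k}{T\ln n}},\qquad
\min\left\{\left(\frac{d^2k^2}{T^2\ln n}\right)^{\frac13},\ \frac{d^2}{T^2\ln^3n}\right\}.
\]
Under the hypothesis of each theorem, $J\le d^2$ if $c$ is small enough. Lemma \ref{lem:vt} with $\gamma=1$ gives the term $(\nu/n)^{1-1/p}$. This proves \eqref{eq:lb} with $\epsilon_*=\epsilon\wedge(d/\nu_0)$, as claimed.

\textbf{Corollary \ref{cor:lip}.} Use \eqref{eq:hard} with $q=1$, but with $\tau=1/(2\sqrt d)$. The protocol is already reduced, with $r=n$ and $h=m$. So $J\le J_0:=CNm^2\ln n$. Let $\gamma=\min\{\sqrt d,d/\sqrt{J_0}\}$ and $L=1$ in Appendix \ref{app:vt}. Since $a\le1/2$, both \eqref{eq:vt} and \eqref{eq:opt} remain valid. The loss has smoothness $\lambda=\gamma\tau\le1/2$ and gradients of norm at most $3/4$. By \eqref{eq:opt}, the excess risk is at least $\gamma/(164\sqrt d)$.

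\textbf{Corollary \ref{cor:bv}.} Run the protocol independently on $T$ independent datasets. The total information is $TJ$. By \eqref{eq:J1}, this is at most $d^2$ for $\nu=n\wedge cd\sqrt{k/(T\ln n)}$. The average of the $T$ outputs has mean squared error at most $B^2+G^2/T$. By \eqref{eq:vt}, this is at least $(\tau q)^2/41$ for some $\theta$.

\section{Proof of the Upper Bounds}

Set $T=1$ for Theorem \ref{thm:one}. Let
\[
\bar\epsilon=\frac{\epsilon\wedge\sqrt{T/k}}{\ln(1/\delta)},\qquad
\epsilon_0=c\min\left\{1,\ \epsilon\sqrt{\frac{k}{T\ln(1/\delta)}}\right\},\qquad\delta_0=c\delta^2.
\]
Write $\Clip(\bx,R)=\min\{1,R/\norm\bx\}\bx$. As in \cite{zhao}, each group publishes the mean of its clipped samples plus Gaussian noise. By Lemma \ref{lem:basics}(1), a standard deviation $\sigma\asymp R\sqrt{\ln(1/\delta)}/(m\epsilon_0)$ makes the message $(\epsilon_0,\delta_0)$-DP. The output is the average of the $kT$ messages, projected onto the ball of radius $M$.

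\textbf{Privacy.} For resampled groups, parts (2) and (3) of Lemma \ref{lem:basics} with $\delta'=\delta/2$ show that $\Pi$ is $(\epsilon,\delta)$-DP.

For one partition, Lemma \ref{lem:basics}(4) cannot be applied with whole groups as inputs, because a message is private only for a change of one sample. Instead, place the $n$ indices uniformly at random in an $m\times k$ array whose columns are the groups. Let two datasets differ at index $i$. Condition on the row that contains $i$ and on all entries of the other rows. The remaining $k$ indices are in uniformly random order. Each column applies an $(\epsilon_0,\delta_0)$-DP randomizer to its sample in this row, and the randomizers are the same for both datasets. Lemma \ref{lem:basics}(4) with $\delta'=\delta/2$ gives the $(\epsilon,\delta)$-DP inequality conditionally, and averaging removes the conditioning.

\textbf{Accuracy.} Condition \eqref{eq:moment} implies $\E\norm\X^p\le(M\sqrt d)^p$. We bound the clipping bias one direction at a time, as in \cite{ksu,agarwal}. By H\"older's and Markov's inequalities,
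\begin{equation}\label{eq:bias}
\norm{\E[\X-\Clip(\X,R)]}\le\sup_{\norm\bu=1}\E\big[|\ip\bu\X|\mathbf 1(\norm\X>R)\big]\le M\left(\frac{M\sqrt d}{R}\right)^{p-1}.
\end{equation}
The randomness of the samples and of the groups contributes a variance of at most $dM^2/n+dM^2/(mkT)\le2dM^2/n$. The averaged noise has expected norm at most $\sigma\sqrt{d/(kT)}\lesssim R\sqrt d/(n\bar\epsilon)$. With $R=M\sqrt d\,(n\bar\epsilon/d)^{1/p}$, the bias and the noise are both $O(M(d/n\bar\epsilon)^{1-1/p})$. Since $\norm\mu\le M$, the projection does not increase the error and caps it at $2M$. Hence $\E\norm{\hat\mu-\mu}\lesssim M\Phi(\bar\epsilon)$.

\section{Technical Lemmas}

The first lemma is the standard comparison of a sample with a fresh copy.

\begin{lem}\label{lem:swap}
Let $\Pi$ be an $(\epsilon',\delta')$-DP function of independent samples $\U_1,\ldots,\U_r$, and let $\U_i'$ be an independent copy of $\U_i$. For every function $\psi$ with values in $[0,1]$,
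\begin{align*}
\E\psi(\Pi,\U_{-i},\U_i)&\le e^{\epsilon'}\E\psi(\Pi,\U_{-i},\U_i')+\delta',\\
\E\psi(\Pi,\U_{-i},\U_i')&\le e^{\epsilon'}\E\psi(\Pi,\U_{-i},\U_i)+\delta'.
\end{align*}
\end{lem}
\begin{proof}
Let $\Pi'$ be computed with $\U_i'$ in place of $\U_i$. Condition on all samples and on $\U_i'$, and use DP to replace $\Pi$ by $\Pi'$ on each left side. Then use that $(\Pi',\U_{-i},\U_i',\U_i)$ has the same law as $(\Pi,\U_{-i},\U_i,\U_i')$.
\end{proof}

The second lemma bounds the correlation of a sample with directions chosen from a private transcript. The direction of the zero vector is taken to be zero.

\begin{lem}\label{lem:select}
In a reduced protocol, let $\mathcal U$ be a list of at most $K$ vectors of norm at most $1$, determined by $(\Pi,\U_{-i})$. Let $A=\max_{\bu\in\mathcal U}|\ip\bu{\xi_i}|$ and $\Lambda=\sqrt{8\ln(Kn^4)}$. Then
\[
\E[(A-\Lambda)_+^2]\le44n^{-2},\qquad\E[A^2]\lesssim\ln(Kn).
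\]
\end{lem}
\begin{proof}
For an independent copy $\xi_i'$, Hoeffding's inequality gives $\PP(|\ip\bu{\xi_i'}|>\Lambda)\le2e^{-\Lambda^2/8}$ for each $\bu$ in the list. By a union bound and Lemma \ref{lem:swap}, $\PP(A>\Lambda)\le2en^{-4}+5n^{-4}\le11n^{-4}$. Both claims follow from $A^2\le4d\le4n^2$.
\end{proof}

\end{document}
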